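# On Training Kernel Machines in Memory Linear in the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel model needs only about $d_\lambda$ centers to be as accurate as kernel ridge regression, where $d_\lambda$ is the effective dimension at regularization level $\lambda$. The algorithms known to find such a model for a general kernel factor a Gram matrix of the centers, so their memory is quadratic in the size of the model they return.

We show that this cost can be avoided. For every bounded kernel and input distribution, one pass over $n=\tilde\Omega(1/\lambda)$ samples attains the bias–variance bound of ridge regression up to a universal constant, with $\tilde O(d_\lambda)$ memory and $\tilde O(nd_\lambda)$ time. These costs include choosing the centers. Both are optimal up to logarithms among learners that use kernel evaluations and return $o(n)$ centers. We also obtain memory and amortized time linear in the effective dimension for online learning with convex Lipschitz losses on arbitrary input sequences.

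## 1 INTRODUCTION

**Table 1:** Cost of reaching the error rate of kernel ridge regression with parameter $\lambda$, omitting logarithms. Always $d_\lambda\le1/\lambda$. The lower bound holds in the model of Theorem 3.

| Algorithm | Time | Memory | Passes |
|---|---|---|---|
| Kernel SGD (Dieuleveut and Bach, 2016) | $n^2$ | $n$ | 1 |
| SGD with random features (Carratino et al., 2018) | $\ge n/\lambda$ | $\ge1/\lambda$ | 1 |
| Nyström with leverage scores (Calandriello et al., 2017a) | $nd_\lambda^2$ | $d_\lambda^2$ | $O(1)$ |
| FALKON with BLESS (Rudi et al., 2017, 2018) | $nd_\lambda+d_\lambda^2/\lambda$ | $d_\lambda^2$ | $\log n$ |
| **Theorem 1** | $nd_\lambda$ | $d_\lambda$ | 1 |
| **Theorem 3** (lower bound) | $nd_\lambda$ | $d_\lambda$ | any |

**Table 2:** Notation

| Symbol | Meaning |
|---|---|
| $n$ | sample size |
| $p$ | number of centers |
| $\lambda$ | regularization level |
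| $d_\lambda$ | effective dimension |
| $\mathcal B_\lambda$ | squared bias of ridge regression |

A neural network can be trained with memory, and time per example, proportional to its number of parameters. This is a large part of why networks scale. Kernel machines have a more complete statistical theory, but their training algorithms lack a comparable guarantee. Fast solvers for the full kernel system (Ma and Belkin, 2017; Rathore et al., 2024; Dereziński et al., 2025) keep all $n$ points and take at least quadratic time for a general kernel.

Consider $n$ independent examples $(x_i,y_i)$ with regression function $f^*$ and noise variance at most $\sigma^2$. The standard benchmark for the squared error of kernel ridge regression is

$$\mathcal E_n(\lambda):=\mathcal B_\lambda+\frac{\sigma^2d_\lambda}{n}.\tag{1}$$

It yields minimax rates under the usual source and capacity conditions (Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020).

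**Small models.** Ridge leverage score sampling gives $\tilde O(d_\lambda)$ centers that preserve these rates (El Alaoui and Mahoney, 2015; Rudi et al., 2015; Musco and Musco, 2017). The best guarantee we know for finding and training such a model is that of FALKON with BLESS. It stores a $p\times p$ matrix at two stages: to score candidate centers, and to precondition the least squares problem.

**Linear memory.** EigenPro3 and EigenPro4 (Abedsoltan et al., 2023, 2024a) train a model with $p$ given centers in $O(p)$ memory by combining gradient steps with approximate projections. They work well in experiments, but we know of no bound like (1) for them. Guarantees with small memory are available when suitable features are supplied in advance, such as a known basis (Zhang and Simon, 2022). Plain random features require at least $1/\lambda$ features in existing analyses. Optimized random features (Bach, 2017) require sampling from a distribution that depends on the unknown covariance.

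**Online learning on a budget.** The same gap appears online. Random removal of support vectors costs $O(p)$ per round, but its regret bound is of order $n/\sqrt p$ whatever the spectrum (Zhao et al., 2012). Projection methods exploit spectral decay, at a cost of order $p^2$ per round (Orabona et al., 2008; Lu et al., 2016; Calandriello et al., 2017b; Jézéquel et al., 2019).

To our knowledge, it has remained open whether a general kernel machine can be trained to optimal accuracy with memory, and time per example, linear in the effective dimension.

### 1.1 Main contribution

We answer this question affirmatively. Theorem 1 attains (1) in one pass, with no assumption on the spectrum and without requiring $f^*$ to lie in the RKHS. Theorem 2 gives the online counterpart. Theorem 3 shows that the costs in Theorem 1 are nearly optimal.

Two ideas remove the matrices. First, the Gram system of the centers never has to be solved during training. A few coordinate updates per example track its solution, and they lag only in directions that the data barely see. Second, a stream can be compressed in groups of points of similar weight. A group of weight $2^j$ gives a linear system that is up to $2^j$ times more expensive to solve, but such groups are $2^j$ times rarer.

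**Organization:** Section 2 collects tools and Section 3 describes the training iteration. Section 4 states the results. Section 5 proves Theorem 1, using a compression lemma proved in Section 6. Sections 7 and 8 prove Theorems 2 and 3.

## 2 PRELIMINARIES

**Notation:** $K$ is a measurable positive semidefinite kernel with separable RKHS $\mathcal H$ and $K(x,x)\le1$. We write $\phi(x)=K(x,\cdot)$ and $\phi_i=\phi(x_i)$. For $W\succeq0$, let $\|v\|_W^2=\langle v,Wv\rangle$, and let $W+\lambda$ mean $W+\lambda I$. The $j$th coordinate vector is $\mathbf 1_j$. Constants $c,c_1,c_2$ and those in $O(\cdot)$ are universal.

**Costs:** A kernel evaluation, an arithmetic operation or a random draw takes unit time. A real number or a stored input takes unit memory. Matrix entries are recomputed whenever they are needed.

**Randomized Gauss–Seidel** (Leventhal and Lewis, 2010): Let $W\succ0$ be $b\times b$, and draw $j$ with probability $W_{jj}/\operatorname{tr}W$. Then

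$$P_j:=W^{1/2}\mathbf 1_j\mathbf 1_j^\top W^{1/2}/W_{jj}\quad\text{is an orthogonal projection, and}\quad\mathbb EP_j=W/\operatorname{tr}W.\tag{2}$$

The step $a\leftarrow a-W_{jj}^{-1}(Wa-s)_j\mathbf 1_j$ reads one row of $W$ and multiplies $W^{1/2}(a-W^{-1}s)$ by $I-P_j$. Suppose $W=I+A$ with $A\succeq0$, and $s\in\{\pm1\}^b$. Then $t$ steps from $a=0$ take $O(bt)$ time and $O(b)$ memory, and give

$$\mathbb E\|a-W^{-1}s\|_W^2\le b\,e^{-t/(b+\operatorname{tr}A)}.\tag{3}$$

**Matrix concentration:** We use two results of Tropp (2015, Theorems 4.6.1 and 7.7.1). For fixed symmetric $m\times m$ matrices $Y_i$ with $\|\sum Y_i^2\|\le v$ and independent fair signs $s_i$,

$$\mathbb P\Big(\big\|\sum s_iY_i\big\|>t\Big)\le2m\,e^{-t^2/(2v)}.\tag{4}$$

For independent, centered, symmetric $Y_i\preceq I$ with $\sum\mathbb EY_i^2\preceq W$, and for $t\ge\|W\|^{1/2}+1/3$,

$$\mathbb P\Big(\lambda_{\max}\big(\sum Y_i\big)>t\Big)\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+t/3}\Big).\tag{5}$$

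Inequality (5) extends to Hilbert–Schmidt operators by taking increasing finite-dimensional compressions.

## 3 PROBLEM SETUP

The examples are i.i.d., with $f^*(x)=\mathbb E[y\mid x]\in L^2$ and $\operatorname{Var}(y\mid x)\le\sigma^2$. Here $L^2$ is taken with respect to the law of $x$. Let $S:\mathcal H\to L^2$ be the inclusion. Fix $\lambda\in(0,1]$ and define

$$\mathcal T=S^*S=\mathbb E\,\phi(x)\otimes\phi(x),\qquad\mathcal L=SS^*,$$

$$d_\lambda=\operatorname{tr}\mathcal T(\mathcal T+\lambda)^{-1},\qquad\mathcal B_\lambda=\|\lambda(\mathcal L+\lambda)^{-1}f^*\|_{L^2}^2.$$

Thus $\mathcal B_\lambda$ is the squared distance from $f^*$ to the population ridge solution.

### 3.1 Dictionaries and Nyström features

A *dictionary* is a list of centers $z_1,\dots,z_p$ with positive weights $\pi_j$ that sum to one. Let $\mathcal T_Z=\sum_j\pi_j\,\phi(z_j)\otimes\phi(z_j)$. We call the dictionary *dominating* if

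$$\mathcal T\preceq4(\mathcal T_Z+\lambda).\tag{6}$$

Define

$$k(x)=\big(\sqrt{\pi_j}K(z_j,x)\big)_{j\le p},\qquad G=\big(\sqrt{\pi_i\pi_j}K(z_i,z_j)\big)_{i,j\le p}+\lambda I.$$

Then $\lambda I\preceq G\preceq2I$ and $\operatorname{tr}G\le1+\lambda p$. Our models are $f_\alpha(x)=\alpha^\top k(x)$.

The vectors $\psi(x)=G^{-1/2}k(x)$ are regularized Nyström features (El Alaoui and Mahoney, 2015). In terms of $\alpha$, a ridge SGD step on these features is

$$\alpha\leftarrow(1-\eta\lambda)\alpha-\eta\,(f_\alpha(x)-y)\,G^{-1}k(x).$$

The factor $G^{-1}$ is responsible for the quadratic cost.

### 3.2 Stochastic gradient descent with tracking

The update of $h=G\alpha$ involves no inverse. We therefore keep $h$ and $\alpha$ as separate vectors, and let $\alpha$ follow $G^{-1}h$. Auxiliary iterates that track a linear system are familiar from gradient temporal-difference learning (Sutton et al., 2009).

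Set $\eta=1/100$, $\beta=1/6$, $q=\lceil\operatorname{tr}G\rceil$ and $h_0=\alpha_0=0$. For $t=1,\dots,2N$, read a fresh example and draw $j_1,\dots,j_q$ independently with probabilities $G_{jj}/\operatorname{tr}G$. Then set

$$\begin{aligned}h_t&=(1-\eta\lambda)h_{t-1}-\eta\big(f_{\alpha_{t-1}}(x_t)-y_t\big)k(x_t),\\
\alpha_t&=\alpha_{t-1}-\frac{\beta\operatorname{tr}G}{q}\sum_{l=1}^q\frac{(G\alpha_{t-1}-h_{t-1})_{j_l}}{G_{j_lj_l}}\,\mathbf 1_{j_l}.\end{aligned}\tag{tSGD}$$

The output is $\hat f=f_{\bar\alpha}$. Throughout, a bar denotes the average over $t=N,\dots,2N-1$.

Each step computes $k(x_t)$ and $q$ rows of $G$. It takes $O(p(1+\lambda p))$ time and $O(p)$ memory.

## 4 MAIN RESULTS

**Theorem 1.** *Let $\lambda\in(0,1]$, $\delta\in(0,1)$, $\Lambda=\log(e/(\lambda\delta))$ and $n\ge c_1\Lambda/\lambda$. There is a one-pass algorithm, given only $n,\lambda,\delta$ and the kernel, with the following property. On an event $\mathcal G$ of probability at least $1-\delta$, it uses $O((1+d_\lambda)\Lambda^4)$ memory and $O(n(1+d_\lambda)\Lambda^{c})$ time. Its output satisfies*

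$$\mathbb E\big[\|\hat f-f^*\|_{L^2}^2\mid\mathcal G\big]\le c_2\Big(\mathcal B_\lambda+\frac{\sigma^2d_\lambda}{n}\Big).$$

For a finite sequence of inputs, write $\mathcal C=\sum_i\phi_i\otimes\phi_i$ and $d(\gamma)=\operatorname{tr}\mathcal C(\mathcal C+\gamma)^{-1}$.

**Theorem 2.** *Fix any inputs $x_1,\dots,x_n$ and convex 1-Lipschitz losses $\ell_1,\dots,\ell_n:\mathbb R\to\mathbb R$, with $n\ge2$. Given $n$, $\gamma\ge1$ and $\eta>0$, a randomized online algorithm chooses $f_t$ before round $t$ so that, for every $f\in\mathcal H$,*

$$\mathbb E\sum_{t=1}^n\big[\ell_t(f_t(x_t))-\ell_t(f(x_t))\big]\le\frac{\|f\|_{\mathcal H}^2}{2\eta}+O(\eta\gamma n\log n).$$

*With probability at least $0.9$, it uses $O((1+d(\gamma))\log n)$ memory and $O(n(1+d(\gamma))\log^4n)$ total time.*

A *kernel-query learner* sees all labels, accesses the inputs only by adaptively querying values $K(x_i,x_l)$, and returns a linear combination of at most $p$ of the $\phi_i$. Its memory and number of passes are unrestricted.

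**Theorem 3.** *Let $\Gamma\ge1$, let $d\ge2$ be an integer, and let $n\ge4\Gamma d$ and $0<\lambda\le1/(d\sqrt\Gamma)$. There are a kernel and a finite family of distributions, each with $\sigma=1$, $d/2\le d_\lambda\le d$ and $\mathcal E_n(\lambda)\le2d/n$, for which the following holds. If a kernel-query learner makes at most $Q$ queries and, on each distribution, has squared error at most $\Gamma d/(8n)$ with probability at least $0.9$, then*

$$p\ge7d/8\qquad\text{and}\qquad8Q+pd>nd/(6\Gamma).$$

So reaching a constant multiple of (1) requires $\Omega(d_\lambda)$ centers. With $o(n)$ centers, it also requires $\Omega(nd_\lambda)$ kernel evaluations.

### 4.1 Savings over earlier methods

Suppose $d_\lambda\lesssim\lambda^{-\kappa}$ and $f^*=\mathcal L^rg$ with $g\in L^2$, where $\kappa,r\in(0,1]$ and $2r+\kappa>1$. Then $\mathcal B_\lambda\le\lambda^{2r}\|g\|^2$. With $\lambda=n^{-1/(2r+\kappa)}$, Theorem 1 gives the minimax rate $n^{-2r/(2r+\kappa)}$ in memory $\tilde O(n^{\kappa/(2r+\kappa)})$.

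This is the square root of the memory of FALKON with BLESS. For $r=\kappa=1/2$ it is $n^{1/3}$, whereas every earlier method in Table 1 uses at least $n^{2/3}$. For $r\ge1/2$ our time matches that of FALKON with BLESS up to logarithms. For $r<1/2$ it is polynomially smaller, because their term $d_\lambda^2/\lambda$ then dominates.

In Theorem 2, taking $\gamma=1$ and tuning $\eta$ gives regret $O(R\sqrt{n\log n})$ against the ball of radius $R$. This is within $\sqrt{\log n}$ of the bound for uncompressed gradient descent. If $d(1)\lesssim n^\kappa$, the amortized cost per round is $\tilde O(n^\kappa)$. That is sublinear for every $\kappa<1$, while a quadratic cost is sublinear only for $\kappa<1/2$.

## 5 PROOF OF THEOREM 1

There are three ingredients. (i) Lemma 4 shows that a dominating dictionary preserves the bias and the effective dimension. (ii) Lemma 5 shows that the random linear map behind (tSGD) contracts, and so does its transpose. Proposition 6 turns this into a risk bound. (iii) Lemma 7, deferred to Section 6, supplies the dictionary.

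Define $J:\mathbb R^p\to L^2$ by $J\theta=\theta^\top\psi(\cdot)$, and put

$$H=J^*J=\mathbb E\,\psi(x)\psi(x)^\top,\qquad H_\lambda=H+\lambda,\qquad\theta_*=H_\lambda^{-1}J^*f^*,\qquad\Delta=f^*-J\theta_*.$$

**Lemma 4.** *For a dominating dictionary:*

1. *$\|\psi(x)\|\le1$ and $H_\lambda\preceq4G$.*
2. *$\operatorname{tr}HH_\lambda^{-1}\le d_\lambda$.*
3. *$\|\Delta\|_{L^2}^2\le25\mathcal B_\lambda$, $\ \lambda\theta_*=\mathbb E[\Delta(x)\psi(x)]$, and $\|\theta_*\|\le\|\Delta\|_{L^2}/\lambda$.*

*Proof.* Let $Vf=(\sqrt{\pi_j}f(z_j))_j$ and $U=G^{-1/2}V$. Then $V^*V=\mathcal T_Z$, $VV^*=G-\lambda$, $\psi(x)=U\phi(x)$ and $J=SU^*$. Moreover,

$$U^*U=I-\lambda(\mathcal T_Z+\lambda)^{-1}\preceq I,$$

so $\|\psi(x)\|\le1$. By (6), $H=U\mathcal TU^*\preceq4U(V^*V+\lambda)U^*=4(G-\lambda)$. This proves the first claim.

Let $\tilde{\mathcal L}=JJ^*$. Then $\mathcal L-\tilde{\mathcal L}=\lambda S(\mathcal T_Z+\lambda)^{-1}S^*$, so (6) gives

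$$0\preceq\mathcal L-\tilde{\mathcal L}\preceq4\lambda I.$$

Since $H$ and $\tilde{\mathcal L}$ have the same nonzero eigenvalues, the second claim follows.

Next we convert this additive bound into a multiplicative bound on the inverses, as in Abedsoltan et al. (2024b, Section 6):

$$\Delta=\lambda(\tilde{\mathcal L}+\lambda)^{-1}f^*=\big[I+(\tilde{\mathcal L}+\lambda)^{-1}(\mathcal L-\tilde{\mathcal L})\big]\,\lambda(\mathcal L+\lambda)^{-1}f^*.$$

The bracket has norm at most $5$. Finally, $H_\lambda\theta_*=J^*f^*$ rearranges to $\lambda\theta_*=J^*\Delta$, and $\|J\|\le1$. ∎

We now rewrite (tSGD) in terms of the errors

$$v_t=G^{-1/2}h_t-\theta_*,\qquad u_t=G^{1/2}\alpha_t-\theta_*,\qquad e_t=u_t-v_t.$$

Note that $f_{\alpha_t}-f^*=Ju_t-\Delta$ and $G\alpha_t-h_t=G^{1/2}e_t$. Let $\psi_t=\psi(x_t)$, $\Psi_t=\psi_t\psi_t^\top$ and $\varepsilon_t=y_t-f^*(x_t)$. Let $B_t=q^{-1}\operatorname{tr}G\sum_lP_{j_l}$, with $P_j$ as in (2) for $W=G$. Then

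$$\mathbb EB_t=G,\qquad\mathbb EB_t^2\preceq\frac{\operatorname{tr}G}{q}G+G^2\preceq3G,$$

and the iteration becomes

$$v_t=v_{t-1}-\eta(\Psi_tu_{t-1}+\lambda v_{t-1})+\eta\xi_t,\qquad u_t=u_{t-1}-\beta B_te_{t-1}.\tag{7}$$

Here $\xi_t=[\Delta(x_t)\psi_t-\lambda\theta_*]+\varepsilon_t\psi_t$, and both summands are centered. For the stacked vector $\zeta_t=(v_t,e_t)$, this reads

$$\zeta_t=(I-A_t)\zeta_{t-1}+\eta(\xi_t,-\xi_t),\qquad A_t=\begin{pmatrix}\eta(\Psi_t+\lambda)&\eta\Psi_t\\-\eta(\Psi_t+\lambda)&\beta B_t-\eta\Psi_t\end{pmatrix}.\tag{8}$$

Let $D=\eta\operatorname{diag}(H_\lambda,4G)$, so that $D\succeq\eta\lambda I$. Since $H_\lambda\preceq4G$, every $\zeta=(v,e)$ satisfies

$$\|v\pm e\|_{H_\lambda}^2\le2\|v\|_{H_\lambda}^2+8\|e\|_G^2=\tfrac2\eta\|\zeta\|_D^2.\tag{9}$$

**Lemma 5.** *For a dominating dictionary,*

$$\mathbb E(I-A_t)^\top(I-A_t)\preceq I-D\qquad\text{and}\qquad\mathbb E(I-A_t)(I-A_t)^\top\preceq I-D.$$

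*Proof.* Fix $\zeta=(v,e)$ and put $a=\|v\|_{H_\lambda}^2$ and $b=\|e\|_G^2$. We have $\|e\|_H^2\le4b$ and $\lambda|v^\top e|\le\sqrt{ab}\le a/4+b$. Hence

$$\zeta^\top(\mathbb EA_t)\zeta=\eta a-\eta\lambda v^\top e-\eta\|e\|_H^2+\beta b\ge\tfrac34\eta a+(\beta-5\eta)b.$$

For the second moments we use $\Psi_t^2\preceq\Psi_t$ and $(\Psi_t+\lambda)^2\preceq2(\Psi_t+\lambda)$. The vector $g=(\Psi_t+\lambda)v+\Psi_te$ has $\mathbb E\|g\|^2\le4a+8b$, and $A_t\zeta=(\eta g,\ \beta B_te-\eta g)$. Therefore

$$\mathbb E\|A_t\zeta\|^2\le3\eta^2(4a+8b)+6\beta^2b.$$

Similarly, $A_t^\top\zeta=\big(\eta(\Psi_t+\lambda)(v-e),\ \eta\Psi_t(v-e)+\beta B_te\big)$, so (9) gives

$$\mathbb E\|A_t^\top\zeta\|^2\le4\eta^2(2a+8b)+6\beta^2b.$$

Both bounds are at most $12\eta^2a+(32\eta^2+6\beta^2)b$. Expanding the square, each of the maps $I-A_t$ and $I-A_t^\top$ decreases $\|\zeta\|^2$ in expectation by at least

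$$\big(\tfrac32\eta-12\eta^2\big)a+\big(2\beta-6\beta^2-10\eta-32\eta^2\big)b.$$

For $\eta=1/100$ and $\beta=1/6$, this is at least $\eta a+4\eta b=\|\zeta\|_D^2$. ∎

The first inequality controls the bias and the second controls the covariance of the noise. We combine them using the averaging arguments of Polyak and Juditsky (1992) and Bach and Moulines (2013).

**Proposition 6.** *Fix a dominating dictionary and suppose $\eta\lambda N\ge\log(e/\lambda)$. Then (tSGD) satisfies $\mathbb E\|\hat f-f^*\|_{L^2}^2=O(\mathcal B_\lambda+\sigma^2d_\lambda/N)$.*

*Proof.* By linearity, the solution of (8) is the sum of three processes, due to the initial condition, the misspecification and the label noise. We bound $\mathbb E\|\bar u\|_H^2$ for each, reusing the same letters. By (9) and convexity, each process satisfies

$$\|\bar u\|_H^2\le\frac2{\eta N}\sum_{t=N}^{2N-1}\|\zeta_t\|_D^2.\tag{10}$$

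*Initial condition.* Here $\zeta_0=(-\theta_*,0)$ and $\xi_t=0$. Lemma 5 gives

$$\mathbb E\|\zeta_t\|^2\le\mathbb E\|\zeta_{t-1}\|^2-\mathbb E\|\zeta_{t-1}\|_D^2\le(1-\eta\lambda)\,\mathbb E\|\zeta_{t-1}\|^2.$$

By telescoping, the sum in (10) has expectation at most $\mathbb E\|\zeta_N\|^2\le e^{-\eta\lambda N}\|\theta_*\|^2$. By Lemma 4 and the assumption on $N$,

$$\mathbb E\|\bar u\|_H^2\le\frac{2e^{-\eta\lambda N}}{\eta\lambda^2N}\|\Delta\|^2\le\|\Delta\|^2.$$

*Misspecification.* Here $\zeta_0=0$ and $\xi_t=\Delta(x_t)\psi_t-\lambda\theta_*$, so $\mathbb E\|\xi_t\|^2\le\|\Delta\|^2$. The vector $\zeta_{t-1}$ is centered and independent of $(A_t,\xi_t)$. The cross term therefore vanishes, and

$$\mathbb E\|\zeta_t\|^2\le\mathbb E\|\zeta_{t-1}\|^2-\mathbb E\|\zeta_{t-1}\|_D^2+2\eta^2\|\Delta\|^2.$$

Summing over $t\le2N$ and applying (10) gives $\mathbb E\|\bar u\|_H^2\le8\eta\|\Delta\|^2$.

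*Label noise.* Here $\zeta_0=0$ and $\xi_t=\varepsilon_t\psi_t$. By (9), the covariance of $\eta(\xi_t,-\xi_t)$ is at most $2\eta\sigma^2D$. Cross terms vanish again, so the second inequality of Lemma 5 gives, by induction,

$$\mathbb E\zeta_t\zeta_t^\top\preceq2\eta\sigma^2(I-D)+2\eta\sigma^2D=2\eta\sigma^2I.$$

In particular, $v_t$, $e_t$ and $u_t$ all have second moment matrices at most $\sigma^2I$.

Average (7) over $t=N+1,\dots,2N$. We obtain

$$\frac{v_{2N}-v_N}{\eta N}=-H_\lambda\bar u+\lambda\bar e+Y,\qquad\frac{u_{2N}-u_N}{\beta N}=-G\bar e-Y',$$

where

$$Y=\frac1N\sum_t\big[\varepsilon_t\psi_t-(\Psi_t-H)u_{t-1}\big],\qquad Y'=\frac1N\sum_t(B_t-G)e_{t-1}.$$

Eliminating $\bar e$ yields

$$H_\lambda\bar u=Y-\lambda G^{-1}Y'-\frac{v_{2N}-v_N}{\eta N}-\lambda G^{-1}\frac{u_{2N}-u_N}{\beta N}.\tag{11}$$

Both $Y$ and $Y'$ are averages of martingale differences. Since $\mathbb E(\Psi_t-H)^2\preceq H$ and $\mathbb E(B_t-G)^2\preceq3G$,

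$$\mathbb EYY^\top\preceq2\sigma^2H/N,\qquad\mathbb EY'Y'^\top\preceq3\sigma^2G/N.$$

As $G\succeq\lambda I$, the second term of (11) has second moment matrix at most $3\sigma^2\lambda I/N$. Each of the last two has second moment matrix at most $4\sigma^2I/(\eta N)^2\preceq4\sigma^2\lambda I/(\eta N)$.

All four are thus bounded by a constant times $\sigma^2H_\lambda/N$. It follows that $\mathbb E\bar u\bar u^\top\preceq c\sigma^2H_\lambda^{-1}/N$. By Lemma 4, $\mathbb E\|\bar u\|_H^2\le c\sigma^2d_\lambda/N$.

To conclude, add the three processes and use $\|\hat f-f^*\|_{L^2}\le\|\bar u\|_H+\|\Delta\|$ and $\|\Delta\|^2\le25\mathcal B_\lambda$. ∎

*Proof of Theorem 1.* Let $m=\lceil10\lambda^{-1}\log(18/(\lambda\delta))\rceil$. Apply Lemma 7 below to the first $m$ inputs, with $\gamma=m\lambda$ and failure probability $\delta/2$. Divide the resulting weights by $m$ to get a dictionary. Then run (tSGD) on the remaining examples with $N=\lfloor(n-m)/2\rfloor$. For large enough $c_1$, we have $N\ge n/4$ and $\eta\lambda N\ge\log(e/\lambda)$.

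Let $\hat{\mathcal T}=m^{-1}\sum_{i\le m}\phi_i\otimes\phi_i$. We claim that, with probability at least $1-\delta/2$,

$$\mathcal T+\lambda\preceq2(\hat{\mathcal T}+\lambda)\qquad\text{and}\qquad\operatorname{tr}\hat{\mathcal T}(\hat{\mathcal T}+\lambda)^{-1}\le4d_\lambda+2.\tag{12}$$

Put $\chi_i=(\mathcal T+\lambda)^{-1/2}\phi_i$ and $\mathcal R=\mathbb E\chi_i\otimes\chi_i\preceq I$. The first inequality is trivial if $\|\mathcal T\|\le\lambda$. Otherwise $\operatorname{tr}\mathcal R/\|\mathcal R\|\le2/\lambda$. Apply (5) with $Y_i=\mathcal R-\chi_i\otimes\chi_i$, $W=m\mathcal R/\lambda$ and $t=m/2$. This shows that the first inequality fails with probability at most $8\lambda^{-1}e^{-m\lambda/10}$.

When it holds, the trace in (12) is at most $2m^{-1}\sum\|\chi_i\|^2$. The variables $\lambda\|\chi_i\|^2$ lie in $[0,1]$ and have mean $\lambda d_\lambda$, so $\mathbb E\exp(\lambda\|\chi_i\|^2)\le\exp(2\lambda d_\lambda)$. Hence $m^{-1}\sum\|\chi_i\|^2\le2d_\lambda+1$ except with probability $e^{-m\lambda}$. The choice of $m$ proves the claim.

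Let $\mathcal G$ be the event that (12) and the conclusion of Lemma 7 both hold. On $\mathcal G$ we have $\hat{\mathcal T}+\lambda\preceq2(\mathcal T_Z+\lambda)$, so the dictionary is dominating. It has $p=O((1+d_\lambda)\Lambda^4)$ centers and is found within the stated costs. Since $p\le m$, we have $\lambda p=O(\Lambda)$, and each step of (tSGD) takes $O(p\Lambda)$ time. The remaining examples are independent of the first stage, so Proposition 6 gives the risk bound. ∎

## 6 FROM A STREAM TO A DICTIONARY

The result of this section needs no statistical assumptions. For $\gamma\ge1$, it lowers the cost of ridge leverage sampling from $\tilde O(md^2)$ time and $\tilde O(d^2)$ memory (Calandriello et al., 2017a) to $\tilde O(md)$ and $\tilde O(d)$.

**Lemma 7.** *Fix $x_1,\dots,x_m$, $\gamma>0$ and $\delta\in(0,1)$. Let $d=d(\gamma)$ and $\Lambda_0=\log(em/\delta)$. A one-pass algorithm, which is not given $d$, returns a subset of the points with positive weights $w_i$ summing to $m$. With probability at least $1-\delta$, the operator $\mathcal C'=\sum w_i\,\phi_i\otimes\phi_i$ satisfies*

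$$\tfrac12(\mathcal C+\gamma)\preceq\mathcal C'+\gamma\preceq\tfrac32(\mathcal C+\gamma),$$

*and the algorithm uses $O((1+d)\Lambda_0^4)$ memory and $O(m(1+d)(1+1/\gamma)\Lambda_0^{12})$ time.*

We first estimate leverage scores without storing a matrix, using the diagonal estimator of Bekas et al. (2007).

**Lemma 8.** *Let $A\succeq0$ be $b\times b$, let $\tau_i=[A(A+I)^{-1}]_{ii}$, and let $\vartheta,\delta'\in(0,1/2)$. With probability at least $1-\delta'$, all $\tau_i$ can be estimated to within $\vartheta$ in $O(b)$ memory and $O\big(\vartheta^{-2}b(b+\operatorname{tr}A)\log^2\frac b{\vartheta\delta'}\big)$ time.*

*Proof.* Let $M=(A+I)^{-1}$, so that $\tau_i=1-M_{ii}$. For a vector $s$ of fair signs,

$$s_i(Ms)_i-M_{ii}=\sum_{l\ne i}M_{il}s_is_l,\qquad\sum_lM_{il}^2\le1.$$

By Hoeffding's inequality, the average of $s_i(Ms)_i$ over $n_0=\lceil8\vartheta^{-2}\log(4b/\delta')\rceil$ independent probes is within $\vartheta/2$ of $M_{ii}$ for all $i$, except with probability $\delta'/2$.

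Approximate each $Ms$ by $\lceil(b+\operatorname{tr}A)\log(8bn_0/(\vartheta^2\delta'))\rceil$ Gauss–Seidel steps. By (3) and Markov's inequality, all these approximations have Euclidean error at most $\vartheta/2$, except with probability $\delta'/2$. The probes are processed one at a time. ∎

The algorithm below borrows the buffer hierarchy of streaming quantile sketches (Cormode et al., 2021). It also uses the fact that leverage scores within a subset overestimate the global scores (Cohen et al., 2015).

*Proof of Lemma 7.* Put $L=\lfloor\log_2m\rfloor+1$ and $\vartheta^{-1}=112L^2\log(6mL/\delta)$.

*Algorithm.* Keep buffers $j=0,\dots,L-1$, each with initial capacity $4$. A point in buffer $j$ has weight $2^j$, and new points enter buffer $0$.

When buffer $j$ reaches its capacity $b$, apply Lemma 8 to $2^j/\gamma$ times its Gram matrix, with $\delta'=\delta/(2m)$. Call a point *light* if its estimated score is at most $2\vartheta$.

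- If fewer than $b/2$ points are light, double the capacity.
- Otherwise remove $b/2$ light points and pair them. From each pair, send one point to buffer $j+1$, chosen by a fair coin, and discard the other.

At the end, return the contents of all buffers.

The total weight is preserved. At most $m2^{-j}$ points ever enter buffer $j$, so the last buffer never fills. A call to Lemma 8 at capacity $b$ follows at least $b/2$ arrivals since the previous call at that buffer. There are therefore at most $m$ calls, and all are accurate except with probability $\delta/2$.

*Approximation.* Buffer $j$ is unaffected by higher buffers, so we may reveal the randomness one level at a time. Let $\mathcal C_j$ be the weighted sum of $\phi_i\otimes\phi_i$ over all points that enter buffer $j$, with weight $2^j$, and the final contents of the lower buffers. Then $\mathcal C_0=\mathcal C$ and $\mathcal C_L=\mathcal C'$.

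Write $\tilde{\mathcal C}_j=(\mathcal C+\gamma)^{-1/2}\mathcal C_j(\mathcal C+\gamma)^{-1/2}$. We show inductively that

$$\|\tilde{\mathcal C}_j-\tilde{\mathcal C}_0\|\le\frac j{2L},\qquad\operatorname{tr}\tilde{\mathcal C}_j\le d+\frac{j(1+d)}L.\tag{13}$$

Condition on the lower levels and on the randomness of Lemma 8 at level $j$. This fixes all pairs at level $j$, while their coins remain independent and fair. Suppose (13) holds and the estimates at level $j$ are accurate.

A full buffer has a weighted operator $\mathcal D\preceq\mathcal C_j$, and $\mathcal C_j+\gamma\preceq\frac32(\mathcal C+\gamma)$. For a point $i$ in the buffer, put

$$X_i=2^j(\mathcal C+\gamma)^{-1/2}(\phi_i\otimes\phi_i)(\mathcal C+\gamma)^{-1/2}.$$

Its score is $\tau_i=2^j\langle\phi_i,(\mathcal D+\gamma)^{-1}\phi_i\rangle\ge\frac23\operatorname{tr}X_i$. A light point has $\tau_i\le3\vartheta$, and hence $\|X_i\|=\operatorname{tr}X_i\le\frac92\vartheta$. Now

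$$\tilde{\mathcal C}_{j+1}-\tilde{\mathcal C}_j=\sum_{\text{pairs }\{i,l\}}\pm(X_i-X_l),$$

with independent fair signs. Using $(X_i-X_l)^2\preceq2X_i^2+2X_l^2$ and (13), we get

$$\sum(X_i-X_l)^2\preceq9\vartheta\,\tilde{\mathcal C}_j\preceq14\vartheta I,\qquad\sum(\operatorname{tr}X_i-\operatorname{tr}X_l)^2\le9\vartheta(1+d).$$

These operators act on a space of dimension at most $m$. By (4) and Hoeffding's inequality, (13) fails at level $j+1$ with probability at most

$$2m\,e^{-1/(112\vartheta L^2)}+e^{-1/(18\vartheta L^2)}\le\frac\delta{2L}.$$

So with probability at least $1-\delta$, all estimates are accurate and (13) holds for all $j\le L$. The case $j=L$ is the claimed approximation.

*Cost.* On this event, the scores in any full buffer satisfy

$$\sum_i\tau_i=\operatorname{tr}\mathcal D(\mathcal D+\gamma)^{-1}\le\operatorname{tr}\mathcal C_j(\mathcal C_j+\gamma)^{-1}\le2\operatorname{tr}\tilde{\mathcal C}_j\le4(1+d).$$

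A capacity $b$ is doubled only when more than $b/2$ scores exceed $\vartheta$. Hence no capacity exceeds $b_*=16(1+d)/\vartheta$, and the memory is $O(Lb_*)$.

A call at level $j$ has $\operatorname{tr}A\le2^jb/\gamma$. Charge its cost to the preceding $b/2$ arrivals. The total time is at most a constant times

$$\sum_{j<L}m2^{-j}\cdot\vartheta^{-2}\Lambda_0^2\,b_*\Big(1+\frac{2^j}\gamma\Big)\le\vartheta^{-2}\Lambda_0^2\,b_*m\Big(2+\frac L\gamma\Big).$$

Substituting $\vartheta^{-1}=O(\Lambda_0^3)$ finishes the proof. ∎

## 7 ONLINE LEARNING IN LINEAR MEMORY

On an arbitrary sequence, a dictionary built from the past need not describe the future. We instead run gradient descent and perturb the weights of past gradients until most of them vanish.

The perturbations have mean zero, as in Zhao et al. (2012). They move many weights at once, in directions that barely change the function. Related random walks appear in discrepancy theory and kernel thinning (Lovett and Meka, 2012; Dwivedi and Mackey, 2021; Harshaw et al., 2024).

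For a $b\times b$ matrix $A\succeq0$, call $u\in\mathbb R^b$ *flat* if

$$\|u\|_\infty\le\tfrac12,\qquad\|u\|^2\ge\frac b{64\log(16b)},\qquad u^\top Au\le4\|u\|^2.\tag{14}$$

These conditions can be checked in $O(b^2)$ time and $O(b)$ memory.

**Lemma 9.** *There is a randomized trial that takes $O(b(b+\operatorname{tr}A)\log(2b))$ time and $O(b)$ memory. If $\operatorname{tr}A(A+I)^{-1}\le b/128$, it returns a flat vector with probability at least $1/2$.*

*Proof.* Let $M=(A+I)^{-1}$ and draw a vector $s$ of fair signs. Use (3) to compute $a$ with $\mathbb E\|a-Ms\|_{A+I}^2\le1/128$. We also have $\mathbb E\|s-Ms\|^2=\operatorname{tr}(I-M)^2\le b/128$.

By Markov's and Hoeffding's inequalities, each of the following fails with probability at most $1/8$:

$$\|a-Ms\|_{A+I}\le\tfrac14,\qquad\|s-Ms\|\le\tfrac14\sqrt b,\qquad\|Ms\|_\infty\le\sqrt{2\log(16b)}.$$

When all three hold, $\|a\|\ge\sqrt b/2$ and $\|a\|_\infty\le2\sqrt{\log(16b)}$. Also $\|a\|_A\le\sqrt b$, because $MAM\preceq I/4$. Thus $u=a/(4\sqrt{\log(16b)})$ is flat. ∎

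*Proof of Theorem 2.* Write $d=d(\gamma)$ and $L=\lceil\log_2(40n)\rceil$.

*Algorithm.* Each index has a weight $w_i$, equal to $1$ until its point arrives. In round $t$, predict with

$$f_t=-\eta\sum_{i<t}w_ig_i\phi_i,\qquad g_i\in\partial\ell_i(f_i(x_i))\subseteq[-1,1].$$

Only arrived points of positive weight are stored. For $0\le j<L$, *class $j$* consists of the stored points with $w_i\in[2^j,2^{j+1})$. Weights of at least $2^L$ are never changed. There is one capacity $b$, initially $1$.

After adding $(x_t,g_t)$, repeat the following while some class $j$ has at least $b$ points.

1. Take $b$ points of that class, and let $A_{il}=w_ig_iK(x_i,x_l)w_lg_l/(2^{j+1}\gamma)$ on them.
2. *Search:* run $\lceil c\log n\rceil$ trials of Lemma 9. If none gives a flat vector, double $b$ and return to the loop test.
3. *Move:* given a flat $u$, draw one fair sign $s$ and replace each chosen $w_i$ by $w_i(1+su_i)$.
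4. *Round:* independently replace each weight $w_i\in(0,1)$ by $1$ with probability $w_i$, and by $0$ otherwise.

*An entropy potential.* Each weight is a nonnegative martingale that starts at $1$ and stays below $2^{L+1}$. Hence $\Phi=\sum_iw_i\log w_i$ starts at $0$, and $\mathbb E\Phi\le n(L+1)$ after any fixed number of operations.

Define the *gain* of an operation as its conditional expected increase of $\Phi$. We have $(1+z)\log(1+z)+(1-z)\log(1-z)\ge z^2$ for $|z|<1$, so a move in class $j$ gains at least $2^{j-1}\|u\|^2$. Rounding a weight $w$ gains $-w\log w\ge w(1-w)$.

All gains are nonnegative. By monotone convergence, the expected total gain is at most $n(L+1)$. Every search has $b\le n$, so (14) implies

$$\mathbb E\sum_{\text{moves}}2^jb=O(n\log^2n).\tag{15}$$

There are at most $1+\log_2n$ doublings. Thus the algorithm terminates almost surely, and the expected number of searches is $O(n\log^2n)$.

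*Regret.* A move changes $\sum w_ig_i\phi_i$ by a conditionally centered vector of squared norm

$$2^{j+1}\gamma\,u^\top Au\le2^{j+3}\gamma\|u\|^2.$$

This is at most $16\gamma$ times its gain. A rounding makes a centered change with second moment at most $w(1-w)$, which is at most its gain. Together, all moves and roundings increase the expected squared distance from the predictor to $f$ by at most $16\gamma\eta^2n(L+1)$. Optional stopping applies because the increments are bounded and their number is integrable.

The gradient step of round $t$ changes this squared distance by at most

$$-2\eta g_t\big(f_t(x_t)-f(x_t)\big)+\eta^2\le-2\eta\big[\ell_t(f_t(x_t))-\ell_t(f(x_t))\big]+\eta^2.$$

The squared distance starts at $\|f\|^2$ and is nonnegative. The expected regret is therefore at most

$$\frac{\|f\|^2}{2\eta}+\frac{\eta n}2\big(1+16\gamma(L+1)\big).$$

*Memory and time.* Let $\tau_i=\langle\phi_i,(\mathcal C+\gamma)^{-1}\phi_i\rangle$. These numbers are deterministic and sum to $d$. Each of the following fails with probability at most $1/40$:

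- At all times, $\sum_iw_i<2^L$.
- At all times, $\sum_iw_i\tau_i\le40d$.
- Every search with $\operatorname{tr}A(A+I)^{-1}\le b/128$ succeeds.
- The sum in (15) is at most $40$ times its expectation.

The first two use the maximal inequality for nonnegative martingales. The third uses Lemma 9 and the expected number of searches, with $c$ large enough. The fourth is Markov's inequality. Assume all four hold.

Let $\Pi$ project onto the eigenvectors of $\mathcal C$ with eigenvalues above $\gamma$. Its rank is at most $2d$, and $I-\Pi\preceq2\gamma(\mathcal C+\gamma)^{-1}$. Put $\mathcal D=\sum_iw_i\,\phi_i\otimes\phi_i$.

In any search, $w_i^2g_i^2/2^{j+1}\le w_i$ for the chosen points. So the ordered eigenvalues of $A$ are at most those of $\mathcal D/\gamma$. By Ky Fan's principle, the eigenvalues of $\mathcal D$ after the first $\operatorname{rank}\Pi$ sum to at most $\operatorname{tr}(I-\Pi)\mathcal D$. Hence

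$$\operatorname{tr}A(A+I)^{-1}\le\operatorname{rank}\Pi+\gamma^{-1}\operatorname{tr}(I-\Pi)\mathcal D\le2d+2\sum_iw_i\tau_i\le82d.$$

It follows that $b=O(1+d)$ throughout. After each round, every stored point lies in one of $L$ classes, each of size below $b$. This gives the memory bound, and predictions cost $O(Lb)$ per round.

Since $\operatorname{tr}A\le2^{j+1}b$, a search costs $O(2^jb\,(1+d)\log^2n)$. By (15) and the fourth event, the successful searches cost $O(n(1+d)\log^4n)$ in total. There are $O(\log n)$ unsuccessful searches, and each has $2^jb\le\sum_iw_i=O(n)$. ∎

## 8 THE LOWER BOUND

Block kernels underlie the query lower bounds of Cesa-Bianchi et al. (2015) and Fernandez et al. (2019). We add random signs, so that a query is informative about the regression function only when its two points lie in the same block.

*Proof of Theorem 3.* Use the linear kernel on the signed coordinate vectors of $\mathbb R^d$. Let $x_i=s_i\mathbf 1_{c_i}$, where $c_i$ is uniform on $\{1,\dots,d\}$ and $s_i$ is an independent fair sign. Put $\tau^2=\Gamma d/n\le1/4$. For $\mu\in\{\pm\tau\}^d$, let $y_i\in\{\pm1\}$ have conditional mean $\mu^\top x_i$.

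Then $\mathcal T=I/d$, so $d_\lambda=d/(1+\lambda d)\in[d/2,d]$. Also $\mathcal B_\lambda\le\tau^2(\lambda d)^2\le d/n$.

The output has the form $\hat f(x)=\hat\mu^\top x$. Its squared error is at least $\tau^2Z/d$, where $Z$ counts the coordinates with $\hat\mu_c\mu_c\le0$. The assumed accuracy thus gives $Z\le d/8$ with probability at least $0.9$. Since $Z\ge d-p$, we get $p\ge7d/8$. We also get, for every $\mu$,

$$\mathbb E_\mu Z\le d/8+d/10<d/4.\tag{16}$$

Note that $y_i$ is a fair sign independent of $c_i$. Given $(c_i,y_i)$, the product $s_iy_i$ has mean $\mu_{c_i}$.

Ignore diagonal queries, which always return $1$. Strengthen the oracle so that it reveals a point as soon as that point appears in a query with a nonzero answer, or has appeared in at least $d/2$ queries. At the end it also reveals the output centers.

Before any query, an unrevealed point $i$ has appeared in fewer than $d/2$ queries, all answered by zero. Condition on the learner's view and on all other points. Then $c_i$ is uniform on a set of more than $d/2$ values. So a query involving an unrevealed point has a nonzero answer with probability at most $2/d$.

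Nonzero answers therefore reveal at most $4Q/d$ points in expectation. The threshold on queries reveals at most $4Q/d$ more. If $N_c$ is the number of revealed points with $c_i=c$, then

$$\sum_c\mathbb E_\mu N_c\le8Q/d+p.$$

Let $P_\mu$ be the joint law of the learner's coins, all pairs $(c_i,y_i)$, and the signs in the order in which they are revealed. These determine $\hat\mu$, and only the conditional laws of the signs depend on $\mu$. Let $\mu^c$ be $\mu$ with coordinate $c$ flipped. The chain rule gives

$$\mathrm{KL}(P_\mu\,\|\,P_{\mu^c})=\tau\log\frac{1+\tau}{1-\tau}\;\mathbb E_\mu N_c\le3\tau^2\,\mathbb E_\mu N_c.$$

Suppose that $8Q/d+p\le n/(6\Gamma)=d/(6\tau^2)$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\mu,P_{\mu^c})$ over $\mu$ and $c$ is at most $1/2$. Under $P_\mu$ and $P_{\mu^c}$, the probabilities that coordinate $c$ is counted in $Z$ sum to at least $1-\mathrm{TV}(P_\mu,P_{\mu^c})$. Hence the average of $\mathbb E_\mu Z$ over $\mu$ is at least $d/4$, which contradicts (16). ∎

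## 9 CONCLUSION

For $\lambda=\tilde\Omega(1/n)$, the bias–variance bound of kernel ridge regression can be attained in one pass, with memory and amortized time per example nearly linear in the effective dimension. Neither cost can be improved beyond logarithms by a kernel-query learner that returns $o(n)$ centers. Costs of the same form suffice for online learning with convex Lipschitz losses.

We have not optimized constants or logarithmic factors, which are large in Lemma 7, and our analysis assumes exact arithmetic. The results do not cover $\lambda\ll1/n$. Theorem 2 also does not give the smaller regret that second-order methods achieve for curved losses, and we leave open whether that is possible in linear memory.
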